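# Tree-Structured Bias with Repeated Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree-structured bias confines a learner to the rules that can be computed along a given derivation tree. Russell (1988) counted these rules when the leaves carry distinct features, and asked how to analyse derivations in which features recur. There is an easy upper bound: cut the tree, and charge each severed subtree for a full truth table on its features. This paper proves a corresponding lower bound for every shape of tree and every placement of features, all values being Boolean. If the branching is bounded, the depth is $h$ and the cheapest cut costs $D$, then the VC dimension and the logarithm of the number of rules both lie between $\Omega(D/(h^2\log^{14}D))$ and $O(D)$. An example shows that a loss of order $h$ is unavoidable. A modified cut handles arbitrary branching, with a loss polynomial in the branching, the depth and the logarithm of the cut.

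## 1 Learning with Repeated Features

Suppose an agent knows that the safety of a bridge is determined by whether it is heavily loaded and whether it is strong. The first is determined by its span and traffic, and the second by its span and material. The agent then need only consider rules of the form

$$\mathit{safe}=f\big(g_1(\mathit{span},\mathit{traffic}),\ g_2(\mathit{span},\mathit{material})\big).$$

Russell (1988) called such a restriction a *tree-structured bias*. He showed that a derivation with $n$ leaves and bounded branching admits $2^{O(n)}$ rules, so that a number of examples linear in $n$ suffices for learning. In our example, however, the span is used twice. In a deep derivation the number $n$ of leaves may be exponential in the number $m$ of features. Russell listed the analysis of such derivations as an open problem.

The case of distinct features is well understood. Butler (1975) counted the functions of such networks of two-input cells, and Tadepalli and Russell (1998) showed how to learn with the bias from examples and membership queries. Farhoodi, Filom, Jones and Kording (2019) give the closed form $(2\cdot 6^n+8)/5$ for binary trees. They also give an upper bound for the trees with repeated features that arise from unfolding a network. For an arbitrary derivation, Russell's count places the logarithm of the number of rules only between $\Omega(m)$ and $O(\min(n,2^m))$. I know of no earlier general lower bound that closes this exponential gap.

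One improvement of the upper bound is immediate. However many leaves a subtree has, it cannot do more than compute every function of the features it sees. Applying this observation in the best places gives a minimum cut of the tree. I show that, for bounded branching, *no further improvement is possible for any derivation*, beyond the square of the depth and logarithmic factors. To this accuracy, it does not matter which features are repeated or how the subtrees overlap. Only the number of features seen by each node matters.

After the definitions and the easy bounds, Section 2 constructs a random family of rules inside an arbitrary derivation. Section 3 shows that this family is large and draws the consequences for learning.

### 1.1 Basic Definitions

Logarithms are to base 2 unless written $\ln$.

- An *instance* is a point $x\in\{0,1\}^m$. The *measure* of a set of instances is its probability under the uniform distribution.
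- A *derivation* $T$ is a rooted tree of depth $h\ge1$ in which every internal node has between 2 and $k$ children. Each leaf is labelled with a feature, and repetitions are allowed.
- $X_v$ is the set of features on the leaves of the subtree at $v$.
- A *cut* is a set of nodes meeting every root-to-leaf path exactly once.
- An *affine* function of a set of features is the parity of a subset of them, or its negation. The two constants are affine.

**Definition 1 (Rules):** For a leaf $v$, the class $H(v)$ consists of the four functions of its feature. For a node $v$ with children $v_1,\dots,v_j$,

$$H(v)=\{\,g(f_1,\dots,f_j)\ :\ f_i\in H(v_i),\ \ g:\{0,1\}^j\to\{0,1\}\,\}.$$

We write $H(T)$ for the class at the root. Its *VC dimension*, $\mathrm{VC}(T)$, is the size of the largest set of instances that it can classify in all possible ways.

Thus features may be shared, but every node has its own unknown function. Note that $H(v)$ contains every affine function of $X_v$: keep one leaf for each feature wanted, make the other leaves constant, and take parities.

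**Definition 2 (Cut value):**

$$D=\min_{F\text{ a cut}}\ \sum_{v\in F}2^{|X_v|}.$$

Equivalently, $D=c(\text{root})$, where $c(v)=2$ at a leaf and

$$c(v)=\min\Big(2^{|X_v|},\ \sum_i c(v_i)\Big)$$

at other nodes. So $D$ is computed in one pass over the tree.

### 1.2 Basic Theorems

**Theorem 1:** Every derivation satisfies $\mathrm{VC}(T)\le\log|H(T)|\le(1+2^{k-1})D$.

**Proof:** The first inequality holds for any class. Let $F$ be a cut of cost $D$, so that $|F|\le D/2$. A rule is specified by $D$ bits for the truth tables of the nodes of $F$, and at most $2^k$ bits for each of the fewer than $|F|$ nodes above $F$. □

Any converse must depend on the depth.

**Theorem 2:** For all integers $t\ge1$ and $t\le j<2^t$ there is a binary derivation of depth $h=t+j-1$ and cut value $D=(j+1)2^t$ such that $\log|H(T)|\le 6D/h$.

**Proof:** Let $R(p_1)$ be a leaf, and let $R(p_1,\dots,p_t)$ join $R(p_1,\dots,p_{t-1})$ to $R(p_2,\dots,p_t)$. This tree has depth $t-1$ and cut value $2^t$.

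Take disjoint lists $P,P'$ of $t$ features. Let $T_0=R(P')$, and let $T_i$ join $T_{i-1}$ to a new copy of $R(P)$. Since $(j+1)2^t\le2^{2t}$, the tree $T=T_j$ has the stated depth and cut value.

The features $P'$ act only through the one bit computed by $T_0$. Every rule therefore has the form $G(P,f(P'))$, and

$$\log|H(T)|\le 2^{t+1}+2^t=3D/(j+1)\le 6D/h.\qquad\square$$

For $j=2^t-1$ this gives $\log|H(T)|\le3\sqrt D$. Hence no power of $\log D$ can replace the dependence on depth.

## 2 Deriving a family of rules

We would like many small subtrees each to control the classification of its own region of instances. A subtree can be confined to a region by conjoining it with a *selector*, but the selector must be computed by another part of the tree. Giving up a sibling of equal size at every stage would lose half of the capacity each time.

We therefore use wide conjunctions, in which a few arguments compute the selector. The other arguments are negations of functions that are rarely true, so they interfere with one another only mildly. The selectors are built from random parities, which spares us from knowing how the feature sets overlap.

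The construction needs only the following structure.

**Definition 3 (Scaffold):** A *scaffold* is a binary tree of depth at most $h$, where $h\ge1$. Every node $v$ has a feature set $X_v$, a class $H(v)$ of Boolean functions on instances, and a real weight $w(v)\ge0$, subject to two conditions.

1. Every node has $w(v)\le2^{|X_v|}$. A leaf has weight at most 1, and the weight of an internal node is the sum of its two children's weights.
2. $H(v)$ is closed under negation and contains all affine functions of $X_v$. If $f$ and $f'$ belong to the classes of the two children of $v$ respectively, then $f\wedge f'$ and $f\vee f'$ belong to $H(v)$.

Fix a scaffold with root weight $W$. Put $L=\lceil\log(W+2)\rceil$, let $\lambda$ be the least power of two with $\lambda\ge64L^2$, and put

$$N=\frac{W}{2^{14}\lambda^7h^2}.$$

In this section we assume $N>1$.

**Lemma 1:** Let $w(u)\ge\lambda^3$. Then $u$ has descendants called *successors* and *probes*, all with disjoint subtrees, with the following properties.

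(a) There are at most $\lambda h$ successors. Each has weight between $w(u)/(\lambda^2h)$ and $w(u)/\lambda$, and their total weight is at least $(1-3L/\lambda)w(u)$.

(b) There are at most $\lambda$ probes, each of weight at least $w(u)/(4\lambda^2h)$.

(c) For every *target* $\tau\in[2^{-L},1]$ there is a Boolean function $\Phi$, with one argument per probe, that is true on a fraction $q\in[(1-1/\lambda)\tau,\ \tau]$ of its inputs and satisfies

$$\Phi\big((B_z)_z\big)\wedge\bigwedge_v f_v\ \in\ H(u)$$

for all choices of $B_z\in H(z)$ at the probes and $f_v\in H(v)$ at the successors. For $\tau=1$ we may take $\Phi=1$.

**Proof:** Call a node in the subtree of $u$ *heavy* if its weight exceeds $w(u)/\lambda$. No leaf is heavy, and each level has at most $\lambda-1$ heavy nodes. The non-heavy children of heavy nodes thus form a cut $F$ of the subtree, with $|F|\le(\lambda-1)h+1\le\lambda h$.

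Discard the members of $F$ lighter than $w(u)/(\lambda^2h)$. This loses weight at most $w(u)/\lambda$, so at least $\lambda-1$ members remain. One of them, $z_0$, has weight greater than $w(u)/(2\lambda)$: take the heavier child of a lowest heavy node. Reserve $z_0$ and $L$ other remaining members $z_1,\dots,z_L$. The rest are the successors. Since $L+2\le3L$, this proves (a).

Next, walk from $z_0$ to a leaf, always entering a child of larger weight, and call the child not entered a *side child*. Put $b=\log(2\lambda)$ and $\theta=w(z_0)/(2\lambda h)$. At least $b$ side children have weight at least $\theta$. Otherwise, since no step loses more than half of the current weight, the final leaf would have weight at least

$$\frac{w(z_0)}{2^{b-1}}-h\theta=\frac{w(z_0)}{2\lambda}>1.$$

The probes are $z_1,\dots,z_L$ together with $b$ such side children $z'_1,\dots,z'_b$, numbered from the top. Since $L+b\le\lambda$, this proves (b).

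For (c), put a conjunction at every heavy node and the constant 1 at every unused member of $F$. This settles $\tau=1$. Otherwise write $\tau=2^{-e}\tau'$, with $0\le e<L$ and $1/2\le\tau'<1$. Let $0.d_1\dots d_b$ be the binary expansion of $\tau'$, rounded down to $b$ places. The relative rounding error is at most $1/\lambda$.

Give the last leaf of the walk the constant 0. At the parent of $z'_i$, use $\vee$ if $d_i=1$ and $\wedge$ if $d_i=0$. At the other nodes of the walk, pass the value up by conjoining it with 1. If the probes supply independent fair bits, the step at $z'_i$ changes a probability $p$ into $(d_i+p)/2$. So $z_0$ is true with probability $0.d_1\dots d_b$. Let $\Phi$ be the conjunction of this value with the values of $z_1,\dots,z_e$. □

We apply the lemma recursively to obtain a tree of *units*. The root is a unit. A unit $u$ is *terminal* if $w(u)<\lambda^5h$; otherwise its successors are also units. The following facts are immediate.

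- The root is not terminal, because $N>1$.
- Every unit has weight at least $\lambda^3$, so Lemma 1 applies to it.
- Every path in the tree of units has at most $L$ steps.
- The terminals have total weight at least $(1-3L/\lambda)^LW\ge W/2$.

At every probe $z$ of every unit, choose independently a uniformly random affine function $B_z$ of $X_z$. At any one instance, the probe values are independent fair bits. If $x$ and $x'$ differ on $X_z$, then $B_z(x)$ and $B_z(x')$ are independent as well.

Each unit $u$ receives a selector $S_u=\Phi((B_z)_z)$, which is true with probability $q_u$. The targets are specified below, and the root has $S_u=1$. Give each terminal $\ell$ a bit $y_\ell$, and define

$$g_\ell=S_\ell\wedge y_\ell,\qquad\qquad g_u=S_u\wedge\bigwedge_{v\text{ a successor of }u}\neg g_v\quad(u\text{ not terminal}).$$

By Lemma 1, $g_u\in H(u)$ for every vector $y$. Our family consists of the rules $g_{\rm root}$ obtained by varying $y$.

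With the probes fixed, call $u$ *on* at $x$ if $g_u(x)=1$ for all $y$, and *off* if $g_u(x)=0$ for all $y$. Over the random probes, define

$$s_u=\Pr[u\text{ is on}],\qquad a_u=\Pr[u\text{ is not off}].$$

These numbers do not depend on $x$. A terminal has $s_u=0$ and $a_u=q_u$.

Different successors involve disjoint sets of bits $y_\ell$. So a non-terminal unit is on exactly when its selector is true and all its successors are off. It is not off exactly when its selector is true and no successor is on. The successors also involve disjoint sets of probes. Writing $\Pi_u=\prod_v(1-a_v)$ for the product over successors, we get

$$s_u=q_u\Pi_u,\qquad a_u=q_u\prod_v(1-s_v).\tag{1}$$

For a unit $v$ that is a successor of $u$, define its *share* to be $t_v=w(v)/w(u)$. Shares lie between $1/(\lambda^2h)$ and $1/\lambda$, and the shares of a unit's successors sum to at most 1. We choose the targets from the bottom up:

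- a terminal $u$ has target $t_u/\lambda$;
- any other unit $u$ except the root has target $t_u/\Pi_u$.

The second choice makes $s_u$ almost exactly $t_u$. The next lemma shows that the dependence on $y$ then stays small at every level.

**Lemma 2:** All targets lie in $[2^{-L},1]$, and every non-terminal unit has $\Pi_u\ge1/4$. Every unit other than the root has

$$q_u\le4t_u,\qquad a_u\le(1+2/\lambda)t_u\le2/\lambda.$$

If it is not terminal, it also has $(1-1/\lambda)t_u\le s_u\le t_u$.

**Proof:** Every target is at least $1/(\lambda^3h)\ge1/W\ge2^{-L}$. Let $\rho_j=(1+6/\lambda)^j/\lambda$, which is at most $2/\lambda$ for $j\le L$. We use induction on the height $j$ of $u$ in the tree of units, proving in addition that $a_u-s_u\le\rho_jt_u$ when $u$ is not the root. All the claims hold for terminals.

Let $u$ be non-terminal. The hypothesis for its successors gives

$$-\ln\Pi_u\le\sum_v\frac{a_v}{1-a_v}\le\frac{1+2/\lambda}{1-2/\lambda}<\ln4.$$

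If $u$ is the root we are done. Otherwise its target is at most $4t_u<1$, and Lemma 1(c) gives the bounds on $q_u$ and $s_u$. By (1),

$$\frac{a_u}{s_u}=\prod_v\Big(1+\frac{a_v-s_v}{1-a_v}\Big)\le e^{\eta},\qquad\text{where }\ \eta=\frac{\rho_{j-1}}{1-2/\lambda}\le\frac3\lambda.$$

Therefore

$$a_u-s_u\le t_u\,\eta(1+\eta)\le t_u\,\rho_{j-1}\frac{1+3/\lambda}{1-2/\lambda}\le\rho_jt_u.$$

The bound on $a_u$ follows. □

## 3 The Strength of the Bias

It remains to show that many terminals control non-empty regions. Repeated features could prevent this, because the conditions along a path might contradict one another. The inequality $w(v)\le2^{|X_v|}$ limits that danger: where the weight is large, two random instances are unlikely to look alike.

**Lemma 3:** For every scaffold there are disjoint sets of instances $E_\ell$, with measures $Z_\ell$, such that

$$\mu:=\sum_\ell Z_\ell\ge\frac1{32\lambda}\qquad\text{and}\qquad\frac{\mu^2}{\sum_\ell Z_\ell^2}\ge N.$$

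For every assignment of a bit to each $E_\ell$, some rule in the root's class takes the assigned value throughout each $E_\ell$. In particular, that class has VC dimension at least $N$.

**Proof:** The last sentence follows from the rest, since at least $N$ of the sets are non-empty by the Cauchy–Schwarz inequality. If $N\le1$, take one set containing all instances. Otherwise use the construction of Section 2.

*The regions.* Fix a terminal $\ell$, and let $u_0,\dots,u_r=\ell$ be its path of units from the root. For $1\le j\le r$, let $A_j(x)$ be the event that $S_{u_j}(x)=1$ and that all other successors of $u_{j-1}$ are off at $x$. Let $E_\ell$ be the set of instances at which all these events hold.

On $E_\ell$ we have $g_\ell=y_\ell$ and $g_{u_{j-1}}=\neg g_{u_j}$. Hence $g_{\rm root}=y_\ell\oplus(r\bmod2)$ there, for every $y$. The sets for different terminals must therefore be disjoint, and their classifications can be set independently.

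*The first moment.* The events $A_j$ for different $j$ involve disjoint sets of probes. They have probabilities

$$p_j=q_{u_j}\,\frac{\Pi_{u_{j-1}}}{1-a_{u_j}}.$$

By (1),

$$P_j:=\prod_{i=j}^rp_i=\frac{\Pi_{u_{j-1}}\ q_\ell\ \prod_{i=j}^{r-1}s_{u_i}}{\prod_{i=j}^r(1-a_{u_i})}.$$

The shares telescope: $\prod_{i=j}^rt_{u_i}=w(\ell)/w(u_{j-1})$. Lemma 2 and the inequality $(1-2/\lambda)^L\ge1/2$ now give

$$\frac{w(\ell)}{8\lambda\,w(u_{j-1})}\ \le\ P_j\ \le\ \frac{2\,w(\ell)}{\lambda\,w(u_{j-1})}.\tag{2}$$

Since $\mathbb E Z_\ell=P_1$, and the terminals have total weight at least $W/2$,

$$\mathbb E\mu\ge\frac1{16\lambda}.\tag{3}$$

*Bad pairs are rare.* Say that a unit $v$ *separates* $x$ and $x'$ if they differ on $X_z$ for every probe $z$ of $v$. Two independent uniform instances agree on $X_z$ with probability $2^{-|X_z|}\le1/w(z)$. By Lemma 1(b), $v$ fails to separate them with probability at most $4\lambda^3h/w(v)$.

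Call stage $j$ *good* for the pair if both of the following hold, and *bad* otherwise:

- $u_j$ separates the pair;
- the successors of $u_{j-1}$ that fail to separate it have total share at most $1/\lambda$.

This depends only on the pair, not on the random probe functions.

Since $w(u_j)\ge w(u_{j-1})/(\lambda^2h)$, the first condition fails with probability at most $4\lambda^5h^2/w(u_{j-1})$. The total share in the second condition has expectation at most

$$\sum_vt_v\,\frac{4\lambda^3h}{w(v)}\le\frac{4\lambda^4h^2}{w(u_{j-1})},$$

because there are at most $\lambda h$ successors. Markov's inequality then gives

$$\Pr_{x,x'}[\text{stage }j\text{ is bad}]\le\frac{8\lambda^5h^2}{w(u_{j-1})}.\tag{4}$$

*Good stages are nearly independent.* Fix a pair for which stage $j$ is good. For a successor $v$ of $u_{j-1}$, let $\beta_v$ be the probability that $v$ is off at neither instance. This event requires $S_v$ to be true at both. So $\beta_v\le q_v^2\le16t_v^2$ if $v$ separates the pair, and $\beta_v\le a_v\le2t_v$ in any case. It follows that $\sum_v\beta_v\le18/\lambda$.

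The probability that $v$ is off at both instances is

$$1-2a_v+\beta_v\le(1-a_v)^2(1+2\beta_v).$$

The selector of $u_j$ is true at both with probability $q_{u_j}^2$. Multiplying these independent factors gives

$$\Pr[A_j(x)\wedge A_j(x')]\le e^{36/\lambda}p_j^2.\tag{5}$$

*The second moment.* We have $e^{36L/\lambda}\le2$. If all stages are good, (5) gives $\Pr[x,x'\in E_\ell]\le2P_1^2$. If the first bad stage is $j$, use (5) before stage $j$ and the trivial bound $p_i$ at each stage $i\ge j$. This gives $\Pr[x,x'\in E_\ell]\le2P_1^2/P_j$. Averaging over pairs, and using (2) and (4),

$$\mathbb EZ_\ell^2\le2P_1^2\Big(1+\frac{64L\lambda^6h^2}{w(\ell)}\Big)\le\frac{4P_1^2\lambda^7h^2}{w(\ell)}\le\frac{16\lambda^5h^2\,w(\ell)}{W^2}.$$

The middle step uses $64L\le\lambda$ and $w(\ell)<\lambda^5h$. Thus $Q=\sum_\ell Z_\ell^2$ has expectation at most $16\lambda^5h^2/W$.

Put $\kappa=W/(512\lambda^6h^2)$. By (3), $\mathbb E[\mu-\kappa Q]\ge1/(32\lambda)$. Fix probe functions for which $\mu-\kappa Q\ge1/(32\lambda)$. Then $\mu\ge1/(32\lambda)$ and $\mu\ge\kappa Q$, so $\mu^2/Q\ge\kappa/(32\lambda)=N$. □

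We can now prove the main result.

**Theorem 3:** For every $k$ there is a constant $\gamma_k>0$ such that every derivation with branching at most $k$, depth $h$ and cut value $D$ satisfies

$$\gamma_k\,\frac{D}{h^2\log^{14}D}\ \le\ \mathrm{VC}(T)\ \le\ \log|H(T)|\ \le\ (1+2^{k-1})D.$$

**Proof:** Theorem 1 gives the upper bounds. For the lower bound, give the root weight $D/k$, and divide each node's weight among its children in proportion to their values of $c$. By induction, $w(v)\le c(v)/k\le2^{|X_v|}/k$. In particular, leaves have weight at most 1.

Replace each node having more than two children by a balanced binary tree on those children. Suppose a new node $z$ lies above the children $v_1,\dots,v_i$. Give it the union of their feature sets, the sum of their weights, and the class that Definition 1 assigns to a node with these children. Then

$$w(z)\le\frac1k\sum_{j\le i}2^{|X_{v_j}|}\le2^{|X_z|}.$$

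The result is a scaffold of depth at most $h\lceil\log k\rceil$, with root class $H(T)$, root weight $D/k$ and $\lambda=O(\log^2D)$. Apply Lemma 3. □

For example, consider a complete binary tree of depth $h$ in which every node of height $j$ sees $\varphi(j)$ features. Then $D=\min_j2^{h-j+\varphi(j)}$, and the VC dimension is within a factor $O(h^{16})$ of this value. If $\varphi(j)\ge j$ throughout, Russell's bound of $O(n)$ is tight up to a power of $\log n$, although the whole tree may mention only about $\log n$ features.

**Corollary:** Fix $k$. The following hold for every derivation with branching at most $k$, with constants depending only on $k$.

(a) Under any distribution, $O((D+\log(1/\delta))/\epsilon)$ examples suffice to achieve error at most $\epsilon$ with probability $1-\delta$.

(b) For $\epsilon\le1/8$ and $\delta\le1/100$, every distribution-free learner needs $\Omega(D/(\epsilon h^2\log^{14}D))$ examples.

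(c) There is a constant $\gamma>0$ such that achieving error at most $\gamma/\log^2D$ under the *uniform* distribution, with probability $1/2$ for every rule, requires at least $\gamma D/(h^2\log^{14}D)-1$ classified instances. This holds even if the learner chooses the instances adaptively.

**Proof:** Any consistent rule succeeds given $(\ln|H|+\ln(1/\delta))/\epsilon$ examples (Blumer et al., 1987), which gives (a). In the range of (b), a class of VC dimension $d\ge2$ requires $(d-1)/(32\epsilon)$ examples (Ehrenfeucht et al., 1989). Our class contains the affine functions, so $d\ge2$, and (b) follows.

For (c), apply Lemma 3 to the scaffold of Theorem 3, and choose the true rule by assigning independent fair bits to the regions. The errors of any fixed hypothesis on the regions are independent, lie in $[0,Z_\ell]$, and have total mean $\mu/2$. By Hoeffding's inequality, their sum is at most $\mu/4$ with probability at most $e^{-N/8}$.

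Fix the learner's coins and any random instances it receives. If it sees at most $M$ classifications, it has at most $2^M$ possible outputs. It therefore achieves error at most $1/(128\lambda)\le\mu/4$ with probability at most $2^Me^{-N/8}$. Success with probability $1/2$ forces $M\ge N/6-1$. □

When the branching is unbounded, a single node can contribute up to $2^k$ bits, and the cut must account for them. Let $\nu(v)$ be the largest number of children of $v$ that can be matched with distinct features, each child with a feature that it sees. At a leaf put $\nu(v)=1$ and $c^*(v)=2$. Elsewhere put

$$c^*(v)=\min\Big(2^{|X_v|},\ 2^{\nu(v)}+\sum_ic^*(v_i)\Big).$$

The value $D^*=c^*(\text{root})$ is computable in time polynomial in the size of the tree.

**Theorem 4:** There is an absolute constant $\gamma>0$ such that, for all $k$, every derivation with branching at most $k$ and depth $h$ satisfies

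$$\gamma\,\frac{D^*}{k\,h^3\log^{16}(kD^*)}\ \le\ \mathrm{VC}(T)\ \le\ \log|H(T)|\ \le\ D^*.$$

**Proof:** By König's theorem, there is a set of children of $v$ and features, of total size $\nu(v)$, such that every child outside the set sees only features in the set. Once the children's rules are fixed, their joint output therefore takes at most $2^{\nu(v)}$ values. Hence

$$\log|H(v)|\le2^{\nu(v)}+\sum_i\log|H(v_i)|.$$

Also $\log|H(v)|\le2^{|X_v|}$, so the upper bound follows by induction.

For the lower bound, send a flow of $D^*$ down from the root. A node receiving at most $c^*(v)$ can keep an amount $e(v)\le2^{\nu(v)}$ and pass on the rest, giving each child $v_i$ at most $c^*(v_i)$. The nodes at some one depth keep at least $D^*/(h+1)$ in total.

Delete everything below that depth, retaining the sets $X_v$ and classes $H(v)$ of the remaining nodes. Give each node $v$ at that depth weight $e(v)/k$, give shallower leaves weight 0, and add the weights upwards. Then $w(v)\le2^{|X_v|}/k$ everywhere, so we can make the tree binary as in Theorem 3.

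Under each node $v$ of the chosen depth, hang a complete binary tree of depth $\nu(v)$, dividing the weight equally. Give each new node the $\nu(v)$ matched features of $v$ (or its one feature, if $v$ was a leaf), and the class of all functions of these features. These functions belong to $H(v)$, since each matched child in $T$ can output its own matched feature. The new leaves have weight at most 1, so we have a scaffold.

Its root weight lies between $D^*/(k(h+1))$ and $D^*$. Since $2^{\nu(v)}\le c^*(v)\le D^*$, its depth is at most $h\lceil\log k\rceil+\log D^*\le2h\log(kD^*)$. Apply Lemma 3. □

Consider, in particular, a family of derivations whose depth and branching are polynomial in the number $m$ of features. Since $\log D^*\le m$, the family can be learned distribution-free from polynomially many examples if and only if $D^*$ is polynomial in $m$.

## 4 Discussion

Russell proposed that an agent should compare derivations by the size of the hypothesis spaces they produce. When features recur, the number of leaves can be a very poor guide to that size. Theorems 3 and 4 supply an easily computed guide, with a guarantee for each individual derivation. For shallow derivations of bounded branching, they also show that repetition strengthens the bias substantially only when some subtrees have too few features to use their leaves. Part (c) of the corollary adds that, at the accuracy stated there, experiments cannot greatly reduce the amount of data required.

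The results are asymptotic, and I have not optimized the constants or the powers of the logarithm. They concern the number of examples, and give no efficient algorithm for finding a consistent rule.

Two questions remain open. For bounded branching, Theorems 2 and 3 place the worst gap between $h$ and $h^2$, apart from powers of $\log D$, and I have not determined the exponent. The second question concerns repeated *intermediate* predicates. If several nodes are required to compute the same function, the upper bounds still hold, but the construction of Section 2 no longer applies.

## 5 Acknowledgements

The question and the counting method of Theorem 1 come from Russell (1988). Theorem 2 rests on the collapse of a path to a function of one bit, as in the formula lower bound of Nechiporuk (1966). Random affine functions are the hash functions of Carter and Wegman (1979), and Valiant and Vazirani (1986) used conjunctions of them to isolate points. Tracking probabilities through a random formula follows Valiant (1984), and the chain of gates that realizes a binary expansion is folklore. The hope that random parities would attain a cut bound was suggested by network coding (Ho et al., 2006).
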